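# A Dvoretzky–Kiefer–Wolfowitz–Massart Inequality for All Concave Boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbb G_n$ be the empirical distribution function of $n$ independent uniform random variables, and let $\mathbb U$ be a Brownian bridge. We prove that for every $n$ and every concave $g:[0,1]\to[0,\infty)$,
$$P\Bigl(\sqrt n\,(\mathbb G_n(t)-t)>g\Bigl(\frac{2t+\mathbb G_n(t)}3\Bigr)\text{ for some }t\Bigr)\le P\bigl(\mathbb U(t)>g(t)\text{ for some }t\bigr).$$
Constant $g$ gives Massart's inequality. For every $g$, the right side is the limit of the left side, and no other weights can replace $2/3$ and $1/3$. Thus Gaussian critical values are valid at all sample sizes for a large class of tests and confidence bands, including those with the iterated-logarithm boundaries of Dümbgen and Wellner (2023). In particular, the integral in Kolmogorov's upper class test becomes a finite-sample probability bound.

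**AMS subject classifications.** 60E15, 62G30 (primary); 60J65, 62G15 (secondary).

**Key words.** Boundary crossing, Brownian bridge, confidence band, convex order, law of the iterated logarithm.

## 1. Introduction and motivations

### 1.1 Some classical facts

Let $\xi_1,\dots,\xi_n$ be independent and uniform on $[0,1]$, with order statistics $\xi_{n:1}<\dots<\xi_{n:n}$ and empirical distribution function $\mathbb G_n$. Put $\mathbb U_n(t):=\sqrt n(\mathbb G_n(t)-t)$. We write $\mathbb U$ for a Brownian bridge and $\mathbb W$ for a Brownian motion.

The sharp form of the inequality of Dvoretzky, Kiefer and Wolfowitz (1956) is
$$P\bigl(\sup\nolimits_t\mathbb U_n(t)>\lambda\bigr)\le e^{-2\lambda^2}=P\bigl(\sup\nolimits_t\mathbb U(t)>\lambda\bigr).\tag{1.1}$$
It was conjectured by Birnbaum and McCarty (1958). Massart (1990) proved it for $e^{-2\lambda^2}\le1/2$, and Reeve (2024) for all $\lambda\ge0$; see also Le Boudec (2026). For a horizontal boundary, then, the limit in Donsker's theorem is an upper bound at every sample size.

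### 1.2 Curved boundaries

A band of constant width is uninformative in the tails. Berk and Jones (1979) and Owen (1995) therefore worked with $nK(\mathbb G_n(t),t)$, where
$$K(u,t):=u\log\frac ut+(1-u)\log\frac{1-u}{1-t}.$$
Dümbgen and Wellner (2023) restored root-$n$ accuracy in the center by subtracting a correction built from
$$C_\nu:=C+\nu\log(1+C^2),\qquad C(t):=\log\log\frac e{4t(1-t)}.$$
For $\nu>3/4$, their statistics converge in distribution to
$$T_\nu:=\sup_{0<t<1}\Bigl(\frac{\mathbb U(t)^2}{2t(1-t)}-C_\nu(t)\Bigr).$$
Their critical values are computed separately for each $n$ by the recursion of Noé (1972). For $K$ and $\nu=1$, the tabulated values hardly depend on $n$. This suggests looking for an analogue of (1.1) for curved boundaries such as $\sqrt{2t(1-t)(C_\nu(t)+\kappa)}$.

### 1.3 Earlier nonasymptotic results

At a single point $t$, sharp comparisons with Gaussian tails are due to Alfers and Dinges (1984) and Zubkov and Serov (2013). For straight lines there are exact formulae (Dempster 1959).

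For curved boundaries, the inequalities known to us lose constants or logarithmic factors. Bartl and Mendelson (2023) and Blanchard and Voráček (2023) give variance-dependent versions of (1.1) with unspecified constants. Reeve (2024, Corollary 3) obtains explicit constants, at the price of an inflated boundary and a union bound over order $\log n$ intervals. Dümbgen and Wellner (2023, Section S.2) prove an exponential bound that is uniform in $n$ when $\nu>1$, and state a conjecture which would extend it to $\nu>3/4$.

### 1.4 The new inequality

Since the binomial distribution is skewed, one cannot simply replace $\lambda$ in (1.1) by a curve $g(t)$. We show that it suffices to evaluate the curve at
$$\tau_n(t):=\frac{2t+\mathbb G_n(t)}3 .$$
These weights are familiar from Bernstein's inequality and from the pointwise bound
$$K(u,t)\ge\tilde K(u,t):=\frac{(u-t)^2}{2\tau(1-\tau)},\qquad\tau=\frac{2t+u}3,$$
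of Massart (1990); see also Lemma S.12 of Dümbgen and Wellner (2023). Our result is that the same substitution gives a comparison of crossing probabilities, with no loss, for all concave boundaries.

The paper is arranged as follows.

- Section 2 states the inequality, its sharpness, an integral bound and a version for the Poisson process.
- Section 3 applies it to tests and confidence bands.
- Sections 4 and 5 contain the proofs.

## 2. Comparison with the Brownian bridge

For $g:[0,1]\to[0,\infty)$ let
$$\Pi_n^\pm(g):=P\bigl(\pm\mathbb U_n(t)>g(\tau_n(t))\text{ for some }t\bigr),\qquad\Pi(g):=P\bigl(\mathbb U(t)>g(t)\text{ for some }t\bigr).$$

**Theorem 2.1.** *If $g:[0,1]\to[0,\infty)$ is concave, then*
$$\Pi_n^+(g)\le\Pi(g)\quad\text{and}\quad\Pi_n^-(g)\le\Pi(g)\qquad\text{for all }n\ge1.$$
*Moreover, $\Pi_n^\pm(g)\to\Pi(g)$ as $n\to\infty$.*

The boundary need not be smooth or symmetric, and it may vanish at $0$ and $1$. For example, if $w>0$ is any concave weight function on $(0,1)$, then $\sup_t\mathbb U_n(t)_+/w(\tau_n(t))$ is stochastically smaller than $\sup_t\mathbb U(t)_+/w(t)$.

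Neither the weights in $\tau_n$ nor the shape restriction is an artifact of the proof.

**Proposition 2.2.** *(a) Replace $\tau_n(t)$ by $(1-a)t+a\mathbb G_n(t)$, where $a\in[0,1]$ and $a\ne1/3$. Then $\Pi_n^+(g)>\Pi(g)$ for some $n$ and some affine $g>0$.*

*(b) With the original $\tau_n$, there is a continuous $g>0$ such that $\Pi_1^+(g)>\Pi(g)$.*

Theorem 2.1 transfers any upper bound for $\Pi(g)$ to finite samples. Here is one such bound, with $\phi$ denoting the standard Gaussian density.

**Corollary 2.3** (Kolmogorov's test in finite samples)**.** *Let $g(t)=\sqrt{t(1-t)}\,z(t)$ be concave, where $z\ge1$ on $(0,1)$. Then for all $n$,*
$$\Pi_n^\pm(g)\le\Pi(g)\le\int_0^1\frac{z(t)\phi(z(t))}{2t(1-t)}\,dt.$$

For $g\equiv\lambda$ the integral equals $e^{-2\lambda^2}$, so its constant cannot be improved. The second inequality is a form of the classical tangent approximation for Brownian motion (see Lerche 1986).

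**Corollary 2.4.** *Let $\mathbb N$ be a Poisson process with rate one, and let $g:[0,\infty)\to[0,\infty)$ be concave. For either sign,*
$$P\Bigl(\pm(\mathbb N(t)-t)>g\Bigl(\frac{2t+\mathbb N(t)}3\Bigr)\text{ for some }t\Bigr)\le P\bigl(\mathbb W(t)>g(t)\text{ for some }t\bigr).$$

## 3. Statistical implications

Let $\mathbb F_n$ be the empirical distribution function of a sample from $F$. Since $\mathbb F_n$ is distributed as $\mathbb G_n\circ F$, the following bounds apply to every $F$, continuous or not.

### 3.1 Goodness-of-fit tests

Consider the one-sided statistics and their Gaussian counterpart,
$$S_{n,\nu}^\pm:=\sup_{0<t<1}\Bigl(\frac{(\pm\mathbb U_n(t))_+^2}{2\tau_n(t)(1-\tau_n(t))}-C_\nu(\tau_n(t))\Bigr),\qquad S_\nu:=\sup_{0<t<1}\Bigl(\frac{\mathbb U(t)_+^2}{2t(1-t)}-C_\nu(t)\Bigr).$$
Then $\tilde T_{n,\nu}:=\max(S^+_{n,\nu},S^-_{n,\nu})$ is a statistic of Dümbgen–Wellner type, with divergence $\tilde K$ and correction $C_\nu\circ\tau_n$.

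**Theorem 3.1.** *Let $\nu>3/4$ and $\kappa\ge\kappa_\nu:=1+\nu+(\nu-1)_+/2$. For all $n$,*
$$P(S^\pm_{n,\nu}>\kappa)\le P(S_\nu>\kappa)\le M_\nu\sqrt\kappa\,e^{-\kappa},$$
*where*
$$M_\nu:=\int_0^1\frac{\sqrt{1+C_\nu(t)}\;e^{-C_\nu(t)}}{2\sqrt\pi\;t(1-t)}\,dt<\infty.$$
*Furthermore, $P(T_\nu>\kappa)\ge P(S_\nu>\kappa)\ge e^{-\kappa}$, and*
$$P(\tilde T_{n,\nu}>\kappa)\le2-2\sqrt{P(T_\nu\le\kappa)}.$$

If $\alpha<e^{-\kappa_\nu}$, the $(1-\alpha)$-quantiles of $S_\nu$ and $T_\nu$ therefore lie in the permitted range. For $\nu=1$ this covers all $\alpha\le0.13$. With these asymptotic critical values, the one-sided tests have level at most $\alpha$ for every $n$. The two-sided test has level at most $2-2\sqrt{1-\alpha}$, which is less than $0.0507$ for $\alpha=0.05$.

We also obtain a bound for the likelihood ratio process itself.

**Corollary 3.2.** *For each $\nu>3/4$ there is a constant $M'_\nu$ such that for all $n\ge1$ and $\eta\ge1$,*
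$$P\Bigl(\sup_{0<t<1}\bigl(nK(\mathbb G_n(t),t)-C_\nu(t)\bigr)>\eta\Bigr)\le M_\nu'\,\eta^2e^{-\eta}.$$

**Remark 3.3** (A conjecture of Dümbgen and Wellner)**.** The conjecture mentioned in Section 1.3 is that their Lemma S.7 holds with $\gamma=1/2$. This would imply $P(nK(\mathbb G_n(t),t)>\eta)=O(\eta^{-1/2}e^{-\eta})$ uniformly in $t$, which is false. Indeed, for $\eta=n\log(1/t)-1$, the event $\mathbb G_n(t)=1$ alone contributes $e^{-\eta-1}$. Corollary 3.2 shows that the exponential bound which the conjecture would have given is nevertheless true.

### 3.2 Confidence bands

For continuous concave $g\ge0$ and $u\in[0,1]$, the set
$$I_{n,g}(u):=\bigl\{t\in[0,1]:\sqrt n\,|u-t|\le g\bigl((2t+u)/3\bigr)\bigr\}$$
is a closed interval containing $u$. Theorem 2.1 gives immediately
$$P_F\bigl(F(x)\in I_{n,g}(\mathbb F_n(x))\text{ for all }x\bigr)\ge1-2\Pi(g)\qquad\text{for all }n\text{ and }F.\tag{3.1}$$
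So one may choose any concave profile and calibrate it once, on the Brownian bridge.

**Example 3.4** (An explicit band)**.** Write $\operatorname{logit}(t)=\log(t/(1-t))$, and let
$$g(t)=\sqrt{2t(1-t)\bigl(\kappa+\log(1+\operatorname{logit}(t)^2)\bigr)},\qquad\kappa\ge4.$$
This function is concave, and $2\Pi(g)\le e^{-\kappa}\sqrt{\pi(\kappa+\log4)}$. Hence $\kappa=4.46$ gives a 95% confidence band for every $n$. It narrows in both tails. Its distance from $\mathbb F_n$ never exceeds $1.494/\sqrt n$, compared with $1.358/\sqrt n$ for the constant-width band from (1.1).

**Remark 3.5** (Two limitations)**.** The literal two-sided analogue of Theorem 2.1 fails for narrow boundaries, because $\|\mathbb U_n\|_\infty\ge1/(2\sqrt n)$. This is why (3.1) adds the two one-sided bounds. Also, $\tilde K$ is smaller than $K$. The difference matters at the few most extreme order statistics, where bands based on $K$ can be sharper.

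## 4. Proofs for Section 2

We observe the empirical process, backwards in time, only when it first reaches each ray through the origin. This yields a finite Markov chain (Section 4.1). We then show that the Brownian noncrossing probability is a submartingale along that chain. This requires an estimate for the jumps of the chain (Section 4.2) and a convexity property of the Brownian noncrossing probability (Sections 4.3 and 4.4).

Inserting the value function of one process into the dynamics of another is a standard comparison method. Li, Zhen and Deng (2027) combine it with a discrete convexity property to compare dependent and independent order statistics.

### 4.1 A Markov chain of first passages

**Fact 4.1** (Daniels 1945)**.** *For $k\ge1$ and $x\in[0,1]$, we have $P(\xi_{k:j}>xj/k\text{ for }1\le j\le k)=1-x$.*

Put $q_0:=1$ and, for $j\ge1$,
$$q_j:=\frac{j^je^{-j}}{j!},\qquad p_j:=\frac{q_j}j.$$
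The $p_j$ are the weights of the critical Borel distribution and sum to one. For $r\ge0$ let
$$N_r:=\max\{k:\xi_{n:k}<e^{-r}k/n\},\qquad\max\emptyset:=0.$$
This is the number of Benjamini–Hochberg rejections at level $e^{-r}$. Its one-dimensional distribution is classical (cf. Dempster 1959).

**Lemma 4.2.** *The process $(N_r)$ is a Markov chain started at $n$ and absorbed at $0$. From $k\ge1$ it jumps at rate $k$ to $k-B_k$, where*
$$P(B_k=i)=p_iq_{k-i}/q_k,\qquad1\le i\le k.$$

*Proof.* On $\{N_r=k\}$, exactly $k$ observations lie in $[0,e^{-r}k/n)$, and the history $(N_{r'})_{r'\le r}$ places conditions only on the other observations. Given this history, the $k$ observations are therefore independent and uniform on that interval.

Let $x=e^{-h}$. We have $N_{r+h}=k$ with conditional probability $x^k$. For $j<k$, we have $N_{r+h}=j$ if exactly $j$ of the rescaled observations lie below $xj/k$ and the $i$-th of the others exceeds $x(j+i)/k$ for all $i$. By Fact 4.1 this has probability
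$$\binom kj\Bigl(\frac{xj}k\Bigr)^j\Bigl(1-\frac{xj}k\Bigr)^{k-j}\frac{1-x}{1-xj/k}.$$
Dividing by $h$ and letting $h\downarrow0$ gives the rate $kp_{k-j}q_j/q_k$. ∎

### 4.2 The jumps of the chain

Define
$$J_k:=\frac{kB_k}{k-B_k}\in(1,\infty],\qquad\Psi(L):=\sqrt{\frac8\pi\Bigl(L+\frac1{25}\Bigr)}.$$

**Lemma 4.3.** *For all $k\ge1$ and $L\ge1$, we have $\frac23+E\min(J_k,L)\ge\Psi(L)$.*

*Proof.* Let $\bar q_0:=2/3$ and $\bar q_i:=q_i$ for $i\ge1$. Put $A_{-1}:=0$ and, for $\ell\ge0$,
$$A_\ell:=\sum_{i=0}^\ell\bar q_i,\qquad b_\ell:=\sum_{j>\ell}p_j,\qquad x_\ell:=\frac2{\pi b_\ell^2}.$$

*Step 1: Preliminaries.* Stirling's series gives $q_j=(2\pi j)^{-1/2}e^{-r_j}$ with $\frac1{12j}-\frac1{360j^3}<r_j<\frac1{12j}$. In particular,
$$e^{r_j}\ge1+r_j+\frac{r_j^2}2\ge1+\frac1{12j}.\tag{4.1}$$
With $x=1/(j+1)$ we have $\log(q_{j+1}/q_j)=-\sum_{l\ge1}\frac{x^l}{l(l+1)}\le\log(1-x/2)$. Thus
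$$\frac{q_{j+1}}{q_j}\le\frac{2j+1}{2j+2}.\tag{4.2}$$
We also need the known limit (cf. Knuth 2000)
$$A_\ell-\sqrt{2\ell/\pi}\to0.\tag{4.3}$$
To verify it, let $T\in[0,1)$ solve $Te^{1-T}=z$. Lagrange inversion gives
$$\sum_{j\ge0}q_jz^j=\frac1{1-T}=\frac1{\sqrt{2(1-z)}}+\frac13+o(1)\qquad(z\uparrow1).$$
The differences $q_j-2^{-1/2}\binom{2j}j4^{-j}$ are $O(j^{-3/2})$, so by Abel's theorem they sum to $1/3$. Now (4.3) follows from $\sum_{j\le\ell}\binom{2j}j4^{-j}=(2\ell+1)\binom{2\ell}\ell4^{-\ell}$.

*Step 2: Upper bounds.* We claim that
$$A_{i-1}\le2i\bar q_i\quad(i\ge0),\qquad b_{j-1}\le(2j+\tfrac34)p_j\quad(j\ge1).\tag{4.4}$$
For $i\ge1$, the sequence $2iq_i-A_{i-1}$ is nonincreasing by (4.2) and tends to zero by (4.3). This proves the first bound.

The sequence $(2j+\frac34)p_j-b_{j-1}$ also tends to zero. It is nonincreasing provided that $p_{j+1}/p_j\le(8j-1)/(8j+11)$. For $j=1$ this says $e^{-1}\le7/19$, which is true. For $j\ge2$, (4.2) gives
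$$\frac{p_{j+1}}{p_j}\le\frac{j(2j+1)}{2(j+1)^2}\le\frac{8j-1}{8j+11}.$$

*Step 3: Lower bounds.* By (4.1) and convexity,
$$q_j\le\bigl(2\pi(j+\tfrac16)\bigr)^{-1/2}\le\int_{j-1/3}^{j+2/3}(2\pi y)^{-1/2}dy.$$
So $A_\ell-\sqrt{2(\ell+2/3)/\pi}$ decreases to zero, and $\pi A_\ell^2/2\ge\ell+2/3$.

Next let $j\ge4$ and $x=j+1/12$. Taylor expansion gives $\int_{x-1/2}^{x+1/2}y^{-3/2}dy=x^{-3/2}\sum_{l\ge0}c_lx^{-2l}$, where $c_0=1$, $c_1=5/32$ and $0<c_{l+1}\le c_l/4$. Since $x^2-1/4\ge j^2$, the integral is at most $x^{-3/2}\exp(5/(32j^2))$. Moreover,
$$\frac32\log\frac xj-r_j\ge\frac1{24j}-\frac1{192j^2}\ge\frac5{32j^2}.$$
Hence $p_j\ge(2\pi)^{-1/2}\int_{x-1/2}^{x+1/2}y^{-3/2}dy$. Summation gives $x_\ell\le\ell+7/12$ for $\ell\ge3$.

The remaining values are $b_0=1$, $b_1=1-e^{-1}$ and $b_2=1-e^{-1}-e^{-2}$. They give $x_0=2/\pi$, $x_1<1.594$ and $x_2<2.58$, while $\pi A_1^2/2>1.68$. Altogether,
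$$x_\ell\le\min\bigl(\ell+1,\pi A_\ell^2/2\bigr)\quad(\ell\ge0),\qquad x_\ell+\tfrac1{12}\le\pi A_\ell^2/2\quad(\ell\ge1).\tag{4.5}$$
For $\ell\ge1$ we have $x_\ell\ge1$, so $\sqrt{x_\ell+1/12}\ge\sqrt{x_\ell}+1/(25\sqrt{x_\ell})$. Therefore
$$A_\ell+b_\ell L\ge\sqrt{\frac2\pi}\Bigl(\sqrt{x_\ell}+\frac{L+1/25}{\sqrt{x_\ell}}\Bigr)\ge\Psi(L)\qquad(\ell\ge1,\ L\ge0).\tag{4.6}$$

*Step 4: Small $L$.* Let $\ell$ be the largest integer in $\{0,\dots,k-1\}$ with $k\ell/(k-\ell)\le L$. Suppose that $\ell=0$ or $L\le2$. We claim that $E(L-J_k)_+\le(L-1)/e$. For $\ell=0$ the left side vanishes. Otherwise $\ell=1$, and
$$E(L-J_k)_+=\Bigl(1-\frac1k\Bigr)^{k-1}\Bigl(L-1-\frac1{k-1}\Bigr)\le\Bigl(1-\frac1k\Bigr)^k(L-1)\le\frac{L-1}e.$$
Thus $\frac23+E\min(J_k,L)\ge A_1+b_1L$, and (4.6) applies.

*Step 5: The case $\ell\ge1$ and $L\ge2$.* Put $\ell':=k-1-\ell$, and let $\Sigma_l:=\sum_{i=0}^l\bar q_ip_{k-i}/p_k$ for $0\le l<k$. Lemma 4.2 gives
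$$\frac23+E\min(J_k,L)=\Sigma_\ell+\Bigl(\Sigma_{\ell'}+\frac13\Bigr)\frac Lk.\tag{4.7}$$
If $i\ge0$, $j\ge1$ and $i+j=k$, then (4.4) implies
$$A_ib_{j-1}-A_{i-1}b_j=\bar q_ib_{j-1}+A_{i-1}p_j\le(2k+\tfrac34)\bar q_ip_j.$$
The left side telescopes. Together with (4.1), this yields
$$\Sigma_l\ge\frac{A_lb_{k-1-l}}{(2k+3/4)p_k}\ge\Bigl(1-\frac7{24k}\Bigr)\sqrt{\frac{\pi k}2}\,A_lb_{k-1-l}.$$
Let $z:=\sqrt{\pi k/2}\,b_{\ell'}=\sqrt{k/x_{\ell'}}$. By (4.5), $z\ge1$ and $\sqrt{\pi k/2}\,A_{\ell'}/k\ge1/z$. By (4.6),
$$zA_\ell+b_\ell L/z\ge z\Psi(L/z^2)\ge\Psi(L).$$
So (4.7) is at least $(1-\frac7{24k})\Psi(L)+\frac L{3k}$. This is at least $\Psi(L)$, because $\Psi(L)/L\le\Psi(2)/2<8/7$. ∎

### 4.3 The Brownian noncrossing probability

Call $\gamma:\mathbb R\to\mathbb R$ *regular* if it is smooth, concave and affine on each side of some compact interval, with $\gamma(0)>0$ and $m_\infty:=\inf\gamma'>0$. For such a function let $\Omega:=\{(s,y):y\le\gamma(s)\}$ and
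$$v(s,y):=P\bigl(y+\mathbb W(u)<\gamma(s+u)\text{ for all }u\ge0\bigr),\qquad v(\infty,y):=1.$$
Comparison with straight lines gives
$$1-e^{-2m_\infty x}\le v(s,\gamma(s)-x)\le1-e^{-2\gamma'(s)x}\qquad(x\ge0).\tag{4.8}$$

The function $v$ solves $v_s+v_{yy}/2=0$ inside $\Omega$ and vanishes on $\partial\Omega$. In the variable $x=\gamma(s)-y$, this is a Dirichlet problem on a half-plane whose coefficients are bounded together with all their derivatives. By the interior and boundary Schauder estimates (Friedman 1964, Chapters 3 and 4) and (4.8), $v$ is smooth up to the boundary, and each of its derivatives is $O(e^{-2m_\infty x})$.

Let $D$ be any bounded continuous function on $\Omega$ which solves the same equation in the interior and tends to zero as $\gamma(s)-y\to\infty$. Optional stopping gives
$$D(s,y)=E\bigl[D(S,\gamma(S));\,S<\infty\bigr],\quad S:=s+\inf\{u\ge0:y+\mathbb W(u)=\gamma(s+u)\}.\tag{4.9}$$

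**Lemma 4.4.** *On $\Omega$ the following hold.*

*(a) $0\le v_s\le-\gamma'(s)v_y$. On $\partial\Omega$ we have $v_s=-\gamma'(s)v_y>0$.*

*(b) $v_s$ is nonincreasing in $s$.*

*(c) $-v_y(s,y)=\int_0^\infty v_s(s+u,y)\sqrt{2/(\pi u)}\,du$.*

*Proof.* Let $f(s):=-v_y(s,\gamma(s))$. By (4.8),
$$2m_\infty\le f(s)\le2\gamma'(s).\tag{4.10}$$
By concavity, $\gamma(s+u)-\gamma(s)$ is nonincreasing in $s$. Hence so is $v(s,\gamma(s)-x)$, and so is its derivative $f(s)$ at $x=0$. Differentiating $v(s,\gamma(s))=0$ shows that $v_s=\gamma'f$ on $\partial\Omega$. Now (4.9) gives
$$-v_y=E[f(S);S<\infty],\qquad v_s=E[\gamma'(S)f(S);S<\infty].$$
Part (a) follows because $S\ge s$. Part (b) follows because $\gamma'f$ is positive and nonincreasing, while $S$ is pathwise nondecreasing in $s$.

For (c), let $H_x$ be the first time $\mathbb W$ reaches $x>0$. Since $\gamma$ increases, $v(s,y-x)=Ev(s+H_x,y)$. Thus
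$$\frac{v(s,y-x)-v(s,y)}x=\int_0^\infty v_s(s+u,y)\,\frac{P(H_x>u)}x\,du.$$
As $x\downarrow0$, the ratio $P(H_x>u)/x=P(|\mathbb W(u)|<x)/x$ increases to $\sqrt{2/(\pi u)}$. ∎

The next lemma turns these properties into a convex order relation, with equality for straight boundaries. For a function $w\ge0$ write
$$Iw(t):=\int_0^\infty w(t+u)\sqrt{2/(\pi u)}\,du.$$
Let $Z$ be a Rayleigh variable with $P(Z>x)=e^{-\pi x^2/4}$. Then $EZ=1$, $EZ^2=4/\pi$ and $E(1/Z)=\pi/2$.

**Lemma 4.5.** *Let $w:[0,\infty)\to[0,\infty)$ be continuous and nonincreasing, and let $m>0$. Suppose that $w\le mIw$ and $w(0)=mIw(0)>0$. Let $P(Y>u)=w(u)/w(0)$ and $X:=m\sqrt{8Y/\pi}$. Then $Eh(X)\ge Eh(Z)$ for every convex Lipschitz function $h$ on $[0,\infty)$.*

*Proof.* We have $EX=mIw(0)/w(0)=1=EZ$. So it suffices to show that $E(X-c)_+\ge E(Z-c)_+$ for all $c>0$. Write $c=m\sqrt{8L/\pi}$, and put
$$Q(\theta):=\int_{\theta\sqrt{8L/\pi}}^\infty e^{-\pi x^2/4}\,dx.$$
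The required inequality becomes
$$\int_L^\infty w(u)\sqrt{2/(\pi u)}\,du\ge Q(m)\,Iw(0).\tag{4.11}$$

Since $-Q'(\theta)=\sqrt{8L/\pi}\,e^{-2L\theta^2}$, we have $Q(\theta)-Q(m)=(m-\theta)M(\theta)$, where
$$M(\theta):=\sqrt{8L/\pi}\int_0^1\exp\bigl(-2L(z\theta+(1-z)m)^2\bigr)\,dz.$$
Recall that $e^{-2\theta x}=Ee^{-2\theta^2H_x}$. The integrand therefore equals
$$e^{-2L(1-z)^2m^2}\,E\exp\bigl(-2\theta^2(Lz^2+H_{2Lz(1-z)m})\bigr).$$
Thus $M(\theta)=\int e^{-2\theta^2t}\mu(dt)$ for all $\theta>0$, where $\mu$ is a finite positive measure on $[0,\infty)$.

We claim that every measurable $\omega\ge0$ satisfies
$$\int_L^\infty\omega(u)\sqrt{2/(\pi u)}\,du+\int\omega\,d\mu=Q(m)\,I\omega(0)+m\int I\omega\,d\mu.\tag{4.12}$$
Each side is the integral of $\omega$ with respect to a positive measure. For $\omega(u)=e^{-2\theta^2u}$ we have $I\omega=\omega/\theta$, and (4.12) reads
$$Q(\theta)/\theta+M(\theta)=Q(m)/\theta+mM(\theta)/\theta,$$
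which is true. The two measures have the same finite Laplace transform, so they coincide.

Finally take $\omega=w$ in (4.12). Since $\int w\,d\mu<\infty$ and $w\le mIw$, we obtain (4.11). ∎

### 4.4 The generator inequality

For $\beta\in[0,1]$ and $R\ge0$ put
$$\sigma(\beta):=\tfrac32\beta\sqrt{3(1-\beta)},\qquad h_k(R):=E\min(J_k,\pi R^2/8).$$

**Lemma 4.6.** *For each $m>0$ there is a convex Lipschitz function $h$ such that $h\le h_k$ for all $k$, and*
$$m\,Eh(Z/m)\ge\sigma(\beta)-\beta m\qquad\text{for all }\beta\in[0,1].$$

*Proof.* Let $R_0:=\sqrt{8/\pi}\in(5/4,3)$. For $R\le R_0$ we have $h_k(R)=\pi R^2/8$. For $R\ge R_0$, Lemma 4.3 and the inequality $8/(25\pi)>1/10+\pi/3200$ give
$$h_k(R)\ge\sqrt{R^2+\frac8{25\pi}}-\frac23\ge R-\frac23+\frac1{20R}.\tag{4.13}$$

*Case $m\ge1$.* Take $h(R):=\frac\pi8\bigl(R^2-(R-\frac54)_+^2\bigr)$. Clearly $h\le h_k$ on $[0,R_0]$. For $R\ge R_0$,
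$$h_k(R)-h(R)\ge\Bigl(1-\frac{5\pi}{16}\Bigr)R+\frac1{20R}-\frac23+\frac{25\pi}{128}\ge0.018R+\frac{0.05}R-0.054>0.$$
With $c=5m/4\ge5/4$,
$$\frac\pi8E(Z-c)_+^2=\frac\pi4\int_0^\infty te^{-\pi(c+t)^2/4}dt\le\frac{e^{-\pi c^2/4}}{\pi c^2}<0.06.$$
So $m^2Eh(Z/m)>\frac12-0.06=0.44$. On the other hand, maximizing over $m$ shows that $m(\sigma(\beta)-\beta m)\le\frac{27}{16}\beta(1-\beta)\le\frac{27}{64}<0.44$.

*Case $m<1$.* Take
$$h(R):=R-\frac23+\frac{1-(1-R/3)_+^2}{20R}+\frac\pi8\Bigl(\frac54-R\Bigr)_+^2.$$
The third term equals $1/(20R)$ for $R\ge3$, and equals its tangent $1/30-R/180$ for $R\le3$. Hence $h$ is convex. By (4.13), $h\le h_k$ on $[R_0,\infty)$. For $R\le R_0$,
$$h_k(R)-h(R)=\Bigl(\frac\pi8R^2-\frac{179}{180}R+\frac{19}{30}\Bigr)-\frac\pi8\Bigl(\frac54-R\Bigr)_+^2.$$
The first bracket is positive because $(179/180)^2<19\pi/60$. This settles $R\ge5/4$. On $[0,5/4]$ the whole expression is affine and positive at both ends. Thus $h\le h_k$ everywhere.

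The density of $Z$ lies between $\frac\pi2x(1-\pi x^2/4)$ and $\frac\pi2x$. Consequently,
$$E\,\frac{(1-Z/(3m))_+^2}Z\le\frac{\pi m}2,\qquad E(c-Z)_+^2\ge\frac{\pi c^4}{24}-\frac{\pi^2c^6}{480}.$$
With $c=5m/4$, these bounds give
$$m\,Eh(Z/m)\ge1-\frac{2m}3+\frac\pi{40}m^2(1-m)+0.125m^3-0.031m^5\ge1-\frac{2m}3+0.078m^2+0.016m^3.$$

For the other side, put $\vartheta:=2m/9$ and $y:=\sqrt{3(1-\beta)}-\vartheta\ge-\vartheta$. Then
$$\sigma(\beta)-\beta m=-3\vartheta+\vartheta^3+\tfrac32(1+\vartheta^2)y-\tfrac12y^3\le-3\vartheta+\vartheta^3+(1+\vartheta^2)^{3/2}.$$
Since $(1+\vartheta^2)^{3/2}\le1+\frac32\vartheta^2+\frac38\vartheta^4$, this is at most $1-2m/3+0.075m^2+0.012m^3$. ∎

**Proposition 4.7.** *Let $\gamma$ be regular, $k\ge1$, $a>0$ and $\beta\in[0,1]$. Then on $\Omega$,*
$$\Gamma_{k,a,\beta}(s,y):=a\beta\,v_s(s,y)+\sqrt a\,\sigma(\beta)\,v_y(s,y)+E\bigl[v(s+aJ_k,y)-v(s,y)\bigr]\ge0.$$

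*Proof.* The function $\Gamma_{k,a,\beta}$ is a finite linear combination of derivatives and forward time shifts of $1-v$. So (4.9) applies to it, and it suffices to consider a boundary point $(s,y)$.

Put $w(u):=v_s(s+au,y)$ and $m:=\sqrt a\,\gamma'(s)$. Lemma 4.4(c) gives $Iw(t)=-a^{-1/2}v_y(s+at,y)$. By parts (a) and (b) of that lemma and the monotonicity of $\gamma'$, the pair $(w,m)$ satisfies the assumptions of Lemma 4.5. Take $Y$ and $X$ as in that lemma, independent of $J_k$.

We have $v(s+aj,y)-v(s,y)=aw(0)E\min(j,Y)$ for all $j\in[0,\infty]$. Therefore
$$\frac{\Gamma_{k,a,\beta}(s,y)}{aw(0)}=\beta-\frac{\sigma(\beta)}m+Eh_k(X/m).$$
With $h$ from Lemma 4.6,
$$Eh_k(X/m)\ge Eh(X/m)\ge Eh(Z/m)\ge\sigma(\beta)/m-\beta.\qquad∎$$

### 4.5 Proof of Theorem 2.1

*Step 1: A submartingale.* Let $\gamma$ be regular. With $\rho=e^{-r}$ define
$$s_r:=\frac{3n}{(1+2\rho)N_r}-1\in[0,\infty],\qquad y_r:=\frac{3\sqrt n\,(1-\rho)}{1+2\rho}.$$
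Let $\zeta:=\inf\{r:y_r\ge\gamma(s_r)\}$, where $\gamma(\infty):=\infty$. The process starts at $(0,0)$. Its jumps increase $s_r$ and leave $y_r$ unchanged, so it cannot jump out of $\Omega$. Hence $v(s_\zeta,y_\zeta)=0$ on $\{\zeta<\infty\}$.

While $N_r=k\ge1$, put
$$a:=\frac{3n}{(1+2\rho)k^2},\qquad\beta:=\frac{2\rho}{1+2\rho}.$$
Direct calculation gives
$$\frac{ds_r}{dr}=\frac{6n\rho}{k(1+2\rho)^2}=ka\beta,\qquad\frac{dy_r}{dr}=\frac{9\sqrt n\,\rho}{(1+2\rho)^2}=k\sqrt a\,\sigma(\beta).$$
By Lemma 4.2, $s_r$ also jumps at rate $k$, by the amount $aJ_k$. So before time $\zeta$, the drift of $v(s_r,y_r)$ is $k\Gamma_{k,a,\beta}(s_r,y_r)$, which is nonnegative by Proposition 4.7. Once $N_r=0$, the value is constantly one.

By Dynkin's formula, the process stopped at $\zeta$ is a submartingale with values in $[0,1]$. Thus $v(0,0)\le P(\zeta>r)$ for every $r$, and
$$P(\zeta<\infty)\le P\bigl(\mathbb W(s)\ge\gamma(s)\text{ for some }s\ge0\bigr).\tag{4.14}$$

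*Step 2: Time inversion and approximation.* The values $g(0)$ and $g(1)$ do not affect the crossing probabilities, so we may assume that $g$ is continuous. The function
$$\gamma_0(s):=(1+s)\,g\bigl(1/(1+s)\bigr),\qquad s\ge0,$$
is concave and nonnegative, hence nondecreasing. Since $t\,\mathbb W(1/t-1)$ is a Brownian bridge,
$$\Pi(g)=P\bigl(\mathbb W(s)>\gamma_0(s)\text{ for some }s\bigr).$$

Choose regular functions $\gamma_j$ with $\gamma_j>\gamma_0$ on $[0,\infty)$ and $\gamma_j\to\gamma_0$ on $(0,\infty)$. To construct them, take the minimum of supporting lines of $\gamma_0$ at the first $j$ points of a dense sequence in $(0,\infty)$, add $(1+s)/j$, and mollify at a sufficiently small scale. By (4.14), the corresponding times $\zeta_j$ satisfy $P(\zeta_j<\infty)\le\Pi(g)$.

*Step 3: The chain detects every crossing.* Suppose that $\mathbb U_n(t)>g(\tau_n(t))$, and put $k:=n\mathbb G_n(t)$. Then $k\ge1$ and $t<k/n$. By right-continuity we may assume that $t>\xi_{n:k}$. Define $r$ by $\rho=e^{-r}=nt/k$. Then $N_r\ge k$ and $\tau_n(t)=k(1+2\rho)/(3n)$. With $s:=1/\tau_n(t)-1>0$, it follows that
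$$s_r\le s,\qquad y_r=\mathbb U_n(t)/\tau_n(t)>\gamma_0(s).$$
For all large $j$ we therefore have $y_r>\gamma_j(s)\ge\gamma_j(s_r)$, so $\zeta_j<\infty$. Fatou's lemma gives $\Pi_n^+(g)\le\Pi(g)$.

The bound for $\Pi_n^-(g)$ follows on replacing each $\xi_i$ by $1-\xi_i$ and $g$ by $g(1-\cdot)$.

*Step 4: The limit.* By the theorems of Donsker and Glivenko–Cantelli, $\sup(\pm\mathbb U_n-g\circ\tau_n)$ converges in distribution to $\sup(\mathbb U-g)$. The portmanteau theorem gives $\liminf\Pi_n^\pm(g)\ge\Pi(g)$. Together with the upper bound, this proves convergence. ∎

### 4.6 Proofs of the remaining results

*Proof of Proposition 2.2.* (a) Write $\epsilon:=\delta/(t(1-t))$ and $\tau:=t+a\delta$. Uniformly in $t\in(0,1)$ and $|\epsilon|\le1/2$, Taylor expansion gives
$$K(t+\delta,t)=\frac{\delta^2}{2\tau(1-\tau)}\Bigl(1+\bigl(a-\tfrac13\bigr)(1-2t)\epsilon+O(\epsilon^2)\Bigr).\tag{4.15}$$
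If $a\ne1/3$, we can thus fix $t$, a small $\delta>0$ and $c\in(0,1)$ such that
$$K(t+\delta,t)<K^*:=\frac{c^2\delta^2}{2\tau(1-\tau)}.$$
Let $g(x):=\frac12c\delta\sqrt n\,\bigl(x/\tau+(1-x)/(1-\tau)\bigr)$. Then $\Pi(g)=e^{-2g(0)g(1)}=e^{-nK^*}$. Since $g(\tau)=c\delta\sqrt n$, the event $n\mathbb G_n(t)=\lceil n(t+\delta)\rceil$ forces a crossing for large $n$. By Stirling's formula its probability is $e^{-nK(t+\delta,t)+o(n)}$, which eventually exceeds $\Pi(g)$.

(b) Let $g(t):=0.7+M|t-1/2|$. If $\xi_1\le1/4$, then $\tau_1(1/4)=1/2$ and $\mathbb U_1(1/4)=3/4$. So $\Pi_1^+(g)\ge1/4$. As $M\to\infty$, however, $\Pi(g)\to P(\mathbb U(1/2)\ge0.7)<0.09$. ∎

*Proof of Corollary 2.3.* Let $\gamma$ be regular, let $\phi_s$ be the density of $\mathbb W(s)$, and put
$$V(s):=\int_{-\infty}^{\gamma(s)}v(s,y)\phi_s(y)\,dy,\qquad\bar z(s):=\gamma(s)/\sqrt s.$$
Then $V(0+)=v(0,0)$ and $V(\infty)=1$. Integration by parts and (4.10) give
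$$V'(s)=\tfrac12f(s)\phi_s(\gamma(s))\le\gamma'(s)\phi_s(\gamma(s))=\bar z'(s)\phi(\bar z(s))+\frac{\bar z(s)\phi(\bar z(s))}{2s}.$$
The first term integrates to zero, because $\bar z\to\infty$ at both ends of $(0,\infty)$. Hence $1-v(0,0)\le\int_0^\infty\bar z\phi(\bar z)\,ds/(2s)$.

Apply this to the functions $\gamma_j$ of Section 4.5, and substitute $t=1/(1+s)$. Then $\bar z(s)\ge z(t)\ge1$, and $x\phi(x)$ decreases on $[1,\infty)$. So the probability that $\mathbb W$ hits $\gamma_j$ is at most the stated integral. Fatou's lemma gives the same bound for $\Pi(g)$. ∎

*Proof of Corollary 2.4.* Apply Theorem 2.1 to $g_n(t):=g(nt)/\sqrt n$. For $0<t<n$, represent $\sqrt n\,\mathbb U(t/n)$ as $(t/s)\mathbb W(s)$ with $s=t/(1-t/n)\ge t$. Concavity gives $(s/t)g(t)\ge g(s)$, so $\Pi(g_n)\le P(\mathbb W(s)>g(s)\text{ for some }s)$. On each bounded interval, $n\mathbb G_n(\cdot/n)$ converges to $\mathbb N$ in total variation. Let first $n$ and then the length of the interval tend to infinity. ∎

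## 5. Proofs for Section 3

We use the variable $x=\operatorname{logit}(t)/2$, for which $dx=dt/(2t(1-t))$ and $4t(1-t)=\cosh^{-2}x$. Primes denote derivatives in $x$. If $g(t)=\sqrt{t(1-t)}\,z$, then
$$\frac{d^2g}{dt^2}=\frac{z''-z}{4(t(1-t))^{3/2}}.$$
For $z=\sqrt{2c}$ we have $zz''\le c''$. Hence
$$g(t)=\sqrt{2t(1-t)c}\ \text{ is concave whenever }c>0\text{ and }c''\le2c.\tag{5.1}$$

### 5.1 Proofs for Subsection 3.1

*Proof of Theorem 3.1.* We have $C=\log(1+2\log\cosh x)$. Thus $C'=2e^{-C}\tanh x$ and $C''\le2-C'^2$. Since $\tanh^2x\le e^C-1$, also $C'^2\le1$.

On $[0,\infty)$, the function $y+\nu\log(1+y^2)$ has first derivative in $[1,1+\nu]$ and second derivative at most $2\nu$. Therefore
$$|C_\nu'|\le1+\nu,\qquad C_\nu''\le(1+\nu)(2-C'^2)+2\nu C'^2\le2\kappa_\nu.\tag{5.2}$$
By (5.1), $g(t):=\sqrt{2t(1-t)(C_\nu(t)+\kappa)}$ is concave.

Now $P(S^\pm_{n,\nu}>\kappa)=\Pi^\pm_n(g)$ and $P(S_\nu>\kappa)=\Pi(g)$. The first assertion follows from Corollary 2.3 and the inequality $C_\nu+\kappa\le\kappa(1+C_\nu)$. In the variable $x$, the integrand of $M_\nu$ is $O\bigl(|x|^{-1}(\log|x|)^{1/2-2\nu}\bigr)$ at infinity. So $M_\nu<\infty$ for $\nu>3/4$.

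By concavity and symmetry, $g\le g(1/2)=\sqrt{\kappa/2}$. This gives $\Pi(g)\ge e^{-\kappa}$.

Finally, Gaussian variables with nonnegative correlations are associated (Pitt 1982). Hence
$$P(T_\nu\le\kappa)=P(-g\le\mathbb U\le g)\le P(\mathbb U\le g)\,P(\mathbb U\ge-g)=(1-\Pi(g))^2.$$
Combine this with $P(\tilde T_{n,\nu}>\kappa)\le2\Pi(g)$. ∎

The extreme tails in Corollary 3.2 are handled by the following known bound.

**Fact 5.1** (Dümbgen and Wellner 2023, Lemma S.7)**.** *If the image of an interval $\mathcal J\subset(0,1)$ under $\operatorname{logit}$ has length at most $b$, then for all $y\ge0$,*
$$P\Bigl(\sup_{t\in\mathcal J}nK(\mathbb G_n(t),t)>y\Bigr)\le2\exp(-e^{-b}y).$$

*Proof of Corollary 3.2.* All implied constants depend only on $\nu$. It suffices to consider large $\eta$ and to prove the bound with threshold $\eta+O(1)$. Let
$$c:=\eta+C_\nu(1/(2n)),\qquad\mathcal I:=\{t:nt(1-t)\ge c^2\},$$
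and let $g$ be as in the preceding proof, with $\kappa=\eta$. Outside an event of probability $O(\sqrt\eta\,e^{-\eta})$, we have $|\mathbb U_n|\le g\circ\tau_n$.

Suppose that this inequality holds and that $t\in\mathcal I$. Then $C_\nu(t)+\eta\le c$. Put $\epsilon:=|\mathbb G_n(t)-t|/(t(1-t))$. Since $g$ is concave and nonnegative, $g(\tau_n(t))\le(1+\epsilon/3)g(t)$. It follows that $\epsilon\le(1+\epsilon/3)\sqrt{2/c}$, so $\epsilon=O(c^{-1/2})$. By (4.15) with $a=1/3$, and by (5.2),
$$nK(\mathbb G_n(t),t)\le\bigl(1+O(1/c)\bigr)\bigl(C_\nu(\tau_n(t))+\eta\bigr)\le C_\nu(t)+\eta+O(1).$$

Next, with probability at least $1-2e^{-\eta}$, no observation lies within $e^{-\eta}/n$ of $0$ or $1$. In that case $nK(\mathbb G_n(t),t)\le1$ on these two intervals.

The rest of $(0,1)\setminus\mathcal I$ is covered by $O(c^2)$ intervals of logit length $1/c$. On this set $C_\nu\ge\log\Lambda$, where $\Lambda:=1+\log^+(n/(4c^2))$. Since $\eta+\log\Lambda\le c$, Fact 5.1 bounds its contribution by $O(c^2e^{-\eta}/\Lambda)$. If $c\le2\eta$, this is $O(\eta^2e^{-\eta})$. Otherwise $c\le2C_\nu(1/(2n))=O(\log\log(3n))$, and then $c^2/\Lambda=O(1)$. ∎

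### 5.2 Proof for Subsection 3.2

*Proof of the claims in Example 3.4.* Here $c=\kappa+\log(1+4x^2)$, so $c''\le8\le2c$, and $g$ is concave by (5.1). Let $Y$ be a standard Cauchy variable, for which $E\log(1+Y^2)=\log4$. Corollary 2.3 and Jensen's inequality give
$$2\Pi(g)\le2\int_{\mathbb R}\sqrt{c/\pi}\,e^{-c}\,dx=\sqrt\pi\,e^{-\kappa}\,E\sqrt{\kappa+\log(1+Y^2)}\le e^{-\kappa}\sqrt{\pi(\kappa+\log4)}.$$
For $\kappa=4.46$ the right side is less than $0.0496$, and $\max g=\sqrt{\kappa/2}<1.494$. ∎
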